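# High dimension tensor regression with low tubal rank in an arbitrary family of orientations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A tensor can be read as a matrix of tubes in many ways, and it is common to assume low tubal rank in several of these orientations at once. The resulting models have no factorization whose parameters could be counted. We determine their minimax rate, up to logarithmic factors, for every order and every family of orientations. For a coefficient that is the sum of such a tensor and an $s$-sparse one, the rate is $\sigma^2(M+s)/n$, where $M$ is the size of the largest set of frequencies on which the rank constraints hold automatically. Without noise, about $M$ designed measurements recover the low rank tensor in polynomial time. The growth exponent of $M$ is the value of an entropy maximization problem. Orientations given by pairs of modes improve on a single one exactly when the pairs contain an odd cycle. A model of order six has rate $d^{7/2}/n$. Finally, by a theorem of Yashfe on entropy functions, no algorithm can decide whether the exponent of a given family equals a given integer.

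**MSC2020 subject classifications:** Primary 62J05, 62C20; secondary 15A69, 94A17.

**Keywords and phrases:** Tensor regression, tubal rank, minimax rate, entropy region, undecidability.

## 1. Introduction

Regression on a tensor predictor is based on the model

$$y=\langle\mathcal B,\mathcal X\rangle+\varepsilon,$$

in which $\mathcal B$ usually has many more entries than there are observations. [31] reduced the dimension through a CP decomposition, [18] studied convex regularizers, and [19] gave sample size bounds for the Tucker, tensor train and hierarchical formats. For the tubal rank of [11], [13] established exact recovery from Gaussian measurements and [12] studied the minimax error. Roy and Michailidis [21] modeled $\mathcal B$ as a low tubal-rank baseline plus sparse idiosyncratic effects. Each of these low rank formats comes with a factorization, and the number of its parameters is the benchmark for the error.

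Tubal rank depends on which modes serve as rows, columns and tubes. [21] fix one choice and point out that the tensor can be reoriented. For data indexed by space, time and wavelength, there is often no reason to prefer one choice. Accordingly, [28] constrain all three orientations of a third-order tensor, [30] constrain one orientation for each pair of modes, and [25] let each mode in turn carry the tubes.

The statistical question is what these further constraints are worth. To our knowledge, the published error bounds for multi-orientation tubal models are at best of the order given by a single orientation. This agrees with the known limitations of sums of norms [16, 17], but it says little about the models themselves.

In this paper we answer the question for every family of orientations. Let $M_r$ be the size of the largest set of frequencies that can be covered, in every relevant matrix slice, by $r$ rows and columns in total. Any tensor with Fourier support in such a set satisfies the rank constraints. We prove that **the whole model is only polylogarithmically harder to estimate than this linear space**. Some values for order $N$, side $d$ and $2\le r\le d$ are given below, up to constants.

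| Family of orientations | Best single orientation | Whole family |
|---|---|---|
| Pairs of modes forming a bipartite graph | $rd^{N-1}$ | $rd^{N-1}$ |
| Pairs of modes containing an odd cycle | $rd^{N-1}$ | $r^2d^{N-2}$ |
| Cyclic family of [25] | $rd^{N-1}$ | $r^{N-1}d$ |
| Pentagon family ($N=6$, $r$ fixed) | $d^5$ | $d^{7/2}$ |

In general the exponent is a maximum over limits of entropy functions. We also prove a converse: knowing the exponents of all families amounts to knowing which integer vectors are such limits.

The main difficulty is the upper bound. The model is an intersection of determinantal sets, and Bézout-type bounds on the number of its components are exponential in the number of entries. Its dimension alone therefore does not control the risk. We show instead that every member can be rebuilt from about $M_r$ Fourier coefficients in polylogarithmically many rounds of matrix algebra.

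Several earlier ideas enter. [15] bounded the dimension of a linear space of low rank matrices by covering its leading positions with lines. Rank conditions on slices also arise from conditional independence, and the components of particular families were studied in [3, 22]. Our reconstruction combines cross approximation [7], the sampling argument of [10], learning from counterexamples [1] and $\ell_0$-sampling [9]. The passage from counting to entropy follows [2] and is close to the analysis of functional dependencies in [5]. The pentagon calculation comes from guessing games [20].

Section 2 introduces the model and two estimators, and Section 3 states the general results. Section 4 evaluates the rate, and Section 5 discusses what remains open. Appendix A contains the proofs and Appendix B the results quoted from the literature.

**Notation:** Tensors have order $N\ge3$ and sides $d_1,\dots,d_N\ge2$. We put $D=d_1\cdots d_N$ and $[N]=\{1,\dots,N\}$. Positions $x$ range over $\mathbb Z_{d_1}\times\cdots\times\mathbb Z_{d_N}$, and $x_A=(x_i)_{i\in A}$. The discrete Fourier transform of $\mathcal L$ along all modes is $\widetilde{\mathcal L}$. For a matrix $G$, the conjugate transpose is $G^*$ and the pseudoinverse is $G^+$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $N$ and on the bounds in Assumption 1.

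## 2. The multi-orientation tensor regression model and its estimation

An *orientation* is a partition $(I,J,K)$ of $[N]$ into row modes, column modes and tube modes, with $I$ and $J$ nonempty. Fixing $x_K$ gives a *slice* of this orientation, a matrix with rows indexed by $x_I$ and columns indexed by $x_J$. A *line* is a row or a column of one particular slice.

The *tubal rank* of $\mathcal L$ in an orientation is the largest rank of the corresponding slices of $\widetilde{\mathcal L}$. Transforming the modes in $I\cup J$ does not change these ranks. The definition is therefore the usual one [11] when $|K|=1$, and it uses the mode-by-mode transform of [14] when $|K|>1$. (In the latter case [30] use a single transform of the merged mode.) When $K=\emptyset$ it is the rank of an unfolding, so Tucker, tensor train and hierarchical constraints are included.

Fix a family $\mathfrak F$ of $m\ge1$ distinct orientations, and note that $m\le3^N$. Let $\mathbb L_r$ be the set of real tensors with tubal rank at most $r$ in every orientation of $\mathfrak F$. Let

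$$\mathbb B_{r,s}=\{\mathcal L+\mathcal S:\ \mathcal L\in\mathbb L_r,\ \mathcal S\text{ has at most }s\text{ nonzero entries}\}.$$

We observe

$$y_i=\langle\mathcal B^*,\mathcal X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,\qquad\mathcal B^*\in\mathbb B_{r,s},\tag{1}$$

with $r\ge2$ and $0\le s\le D$. The target is $\mathcal B^*$ itself, so no condition separating its two components is imposed.

**Definition 2.1.** A set of positions is *$t$-thin* if its intersection with each slice of each orientation in $\mathfrak F$ can be covered by at most $t$ lines of that slice. The largest size of a $t$-thin set is denoted by $M_t$.

### 2.1. Estimation of the coefficient

With noise variance $\sigma^2>0$, let $\hat{\mathcal B}\in\mathbb B_{r,s}$ be any estimator satisfying

$$\sum_i(y_i-\langle\hat{\mathcal B},\mathcal X_i\rangle)^2\le\inf_{\mathcal B\in\mathbb B_{r,s}}\sum_i(y_i-\langle\mathcal B,\mathcal X_i\rangle)^2+\sigma^2.\tag{2}$$

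The slack is needed because low rank plus sparse sets need not be closed [23].

The second procedure reconstructs $\mathcal T=\widetilde{\mathcal L}$ for $\mathcal L\in\mathbb L_r$. It is both our estimator for noiseless data and our tool for analyzing (2).

Give each value $v$ of each mode $i$ a *level* $\ell_i(v)\in\{0,1,\dots\}$. The level of $x_A$ is the vector $(\ell_i(x_i))_{i\in A}$, and such vectors are compared lexicographically, with the modes in increasing order. A *layer* is the set of all positions $x$ of one level. If we replace $x_I$, or $x_J$, or both, by indices of higher level, then $x$ moves to a higher layer.

The procedure calls a *checking routine*. Given guesses for the entries of one layer, this routine either confirms all of them or returns a wrongly guessed position with its true value.

**Algorithm 1** Layered completion

```
Input: the levels and a checking routine
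Initialize: no line is marked, every slice has counter 0, the list E is empty
for each layer, from the highest to the lowest
    repeat
        Step 1: guess all entries of the layer
        Step 2: call the checking routine and correct the position it returns, if any
    until the guesses are confirmed
```

**Step 1:** If $x\in E$, use its recorded value. Otherwise consider the $m$ slices through $x$. Call one *open at $x$* if neither its row nor its column through $x$ is marked. If none is open, guess $0$. If some are open, *select* the one with the largest counter, breaking ties by a fixed order on $\mathfrak F$.

In the selected slice, take the rows of higher level than $x_I$ and the columns of higher level than $x_J$, and let $G$ be the submatrix they form. Let $u^T$ be row $x_I$ restricted to these columns, and let $w$ be column $x_J$ restricted to these rows. Guess

$$u^TG^+w,\tag{3}$$

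which is read as $0$ if $G$ is empty. All entries used in (3) lie in layers already completed.

**Step 2:** A *correction* at $x$ appends $x$ to $E$ and records $\mathcal T_x$. It adds one to the counter of every slice open at $x$. It then marks the row and the column through $x$ in the selected slice, if there is one.

## 3. Theoretical results

We measure the difficulty of (1) by

$$\mathfrak R_n=\inf\Big\{t:\ \text{some estimator }\check{\mathcal B}\text{ has }\sup_{\mathcal B^*\in\mathbb B_{r,s}}\Pr\big(\|\check{\mathcal B}-\mathcal B^*\|_F^2>t\big)\le\tfrac14\Big\}.$$

**Additional notation:** A row of a slice of $\mathcal T$ is *fresh* if it is not in the span of the rows of higher level in that slice. Fresh columns are defined in the same way. *Random levels* are independent, with $\Pr(\ell_i(v)\ge k)=2^{-k}$. Put

$$L=\lceil2\log_2D\rceil,\qquad Q=(L+1)^N,\qquad\gamma=m(N-1)+N+1,\qquad V=(M_r+s)(\log D)^\gamma.$$

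The argument has three stages. Lemma 3.1 shows that few lines are fresh, and Lemma 3.2 deduces that few corrections are needed. Lemma 3.3 converts this into a covering bound.

**Lemma 3.1.** *Fix $\mathcal L\in\mathbb L_r$ and draw random levels. With probability at least $1-1/D$, all levels are at most $L$ and every slice of $\widetilde{\mathcal L}$ has at most $Cr(\log D)^{N-1}$ fresh lines.*

**Lemma 3.2.** *Suppose every slice has at most $b$ fresh lines, where $b\ge1$. Whichever wrong positions the checking routine returns, Algorithm 1 makes at most $2M_{2(m+1)b}$ corrections.*

This bound does not involve the number of slices, which can be far larger than $M_r$. The counters are what remove that dependence.

**Lemma 3.3.** *For $0<\eta\le1$, the set of elements of $\mathbb B_{r,s}$ with Frobenius norm one has an $\eta$-net of size at most $(C/\eta)^{CV}$.*

The statistical result uses two assumptions.

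**Assumption 1.** *The vector in $\mathbb R^{nD}$ obtained by stacking all predictors is $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[c_l^2,c_u^2]$ with $0<c_l\le c_u<\infty$.*

**Assumption 2.** *The errors are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the predictors.*

- Assumption 1 is the design condition of [18, 21]. The samples may be dependent, and $\Sigma$ need not be known.
- Nothing is assumed about the norm, conditioning or incoherence of $\mathcal B^*$.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $n\ge CV$. For every $\mathcal B^*\in\mathbb B_{r,s}$, the estimator (2) satisfies $\|\hat{\mathcal B}-\mathcal B^*\|_F^2\le C\sigma^2V/n$ with probability at least $1-e^{-V}$. Moreover,*

$$c\,\frac{\sigma^2(M_r+s)}n\ \le\ \mathfrak R_n\ \le\ C\,\frac{\sigma^2(M_r+s)}n(\log D)^\gamma,\tag{4}$$

*and the lower bound holds for every $n$.*

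The bounds are uniform in the rank and in the side lengths. For one orientation of a third-order tensor and $r\le\min(d_1,d_2)$, we have $M_r=r\max(d_1,d_2)d_3$, in agreement with the count in [13]. Taking $s=0$ shows that the term $r(d_1+d_2)/n$ in the error bound of [21] requires a further factor $d_3$.

Without noise, the same complexity is attained by an efficient method.

**Theorem 3.5.** *Let $s=0$, $\sigma=0$ and $n\ge CM_r(\log D)^\gamma$. There is a random non-adaptive design, whose law depends only on $n,d_1,\dots,d_N$, with the following property. For each fixed $\mathcal L^*\in\mathbb L_r$, Algorithm 1 can be run from the responses and returns $\mathcal L^*$ with probability at least $1-2/D$. It uses a number of exact arithmetic operations polynomial in $n$ and $D$, and it does not need to know $r$.*

The sample size is optimal up to the logarithmic factor, since the proof of (4) exhibits a linear subspace of $\mathbb L_r$ of dimension at least $cM_r$.

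We next identify the exponent. The *entropy function* of a finitely valued random vector $(Z_1,\dots,Z_N)$ is the map $A\mapsto H(Z_A)$. Let $\Gamma_N$ be the closure of the set of entropy functions. For $h\in\Gamma_N$ write $h(A\mid B)=h(A\cup B)-h(B)$. For $\rho\ge0$, let $\kappa_\rho(\mathfrak F)$ be the maximum of $h([N])$ over all $h\in\Gamma_N$ such that

$$h(\{i\})\le1\ \text{ for all }i,\qquad\min\{h(I\mid K),\,h(J\mid K)\}\le\rho\ \text{ for all }(I,J,K)\in\mathfrak F.\tag{5}$$

The feasible set is compact and contains $0$.

**Theorem 3.6.** *Let $d_1=\dots=d_N=d\to\infty$ and $\log r/\log d\to\rho$. Then $M_r=d^{\kappa_\rho(\mathfrak F)+o(1)}$. Consequently, if Assumptions 1 and 2 hold, $s=0$ and $n\ge d^{\kappa_\rho(\mathfrak F)+\delta}$ for a fixed $\delta>0$, then*

$$\mathfrak R_n=\frac{\sigma^2}n\,d^{\kappa_\rho(\mathfrak F)+o(1)}.$$

In particular, every fixed rank $r\ge2$ has the same exponent $\kappa_0(\mathfrak F)$.

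## 4. Evaluation of the rate

All sides equal $d$ in this section. A graph on $[N]$ defines a family of orientations: an edge $\{i,j\}$ takes $i$ as the row mode, $j$ as the column mode, and the others as tube modes.

**Corollary 4.1.** *Let $\mathfrak F$ be defined by a graph with at least one edge, and let $2\le r\le d$. Then (4) holds with $M_r\asymp rd^{N-1}$ if the graph is bipartite, and with $M_r\asymp r^2d^{N-2}$ otherwise.*

Thus a complete bipartite graph is worth no more than one edge, while a single odd cycle is worth as much as the complete graph.

The *cyclic family* of [25] consists of the $N$ orientations with $K=\{k\}$ and $I=\{k-1\}$, where indices are taken modulo $N$.

**Corollary 4.2.** *For the cyclic family and $2\le r\le d$, the bounds (4) hold with $M_r\asymp r^{N-1}d$.*

Each of these constraints alone leaves order $rd^{N-1}$ parameters. Together they give a rate nearly linear in $d$, at every order.

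The *pentagon family* has $N=6$. It consists of the five orientations with $I=\{i\}$ and $K=\{i-1,i+1\}$, where $i\in[5]$ and these indices are taken modulo 5. The sixth mode is always a column mode.

**Corollary 4.3.** *The pentagon family has $\kappa_0=7/2$. Every rational number in $[0,1)$ is the fractional part of $\kappa_0(\mathfrak F)$ for some family $\mathfrak F$.*

The last result shows that the full complexity of the entropy region appears in these rates.

**Theorem 4.4.** *From any integer-valued function $f$ on the subsets of $[k]$, one can compute a family $\mathfrak F_f$ and an integer $a_f$ such that*

$$\kappa_0(\mathfrak F_f)\le a_f,\qquad\text{with equality if and only if }f\in\Gamma_k.$$

*Hence, by Fact B.4, no algorithm decides from a family $\mathfrak F$ and an integer $a$ whether $\kappa_0(\mathfrak F)=a$.*

The order of the tensor is part of the input here. Already at rank two, no general procedure can tell a model with risk $\sigma^2d^{a+o(1)}/n$ from one whose risk is smaller by a power of $d$.

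## 5. Discussion

Up to logarithmic factors, any combination of tubal and unfolding rank constraints is as hard to estimate as a tensor with a known thin Fourier support. This reduces the choice of orientations to a counting problem. That problem is elementary for the pair and cyclic families, but undecidable in general.

There are three limitations. The power $\gamma$ has not been optimized. The estimator (2) is not claimed to be computable in polynomial time. Algorithm 1 is efficient, but it uses designed measurements and exact arithmetic, and we prove no stability under noise. It remains open to find the best exponent attainable in polynomial time with noise, for a general family.

## Appendix A: Proofs

We begin with three properties of thin sets. For a set $\Omega$ of positions and a given $t$, write $K\to I$ if each value of $x_K$ occurs in $\Omega$ with at most $t$ values of $x_I$. Call $\Omega$ *one-sided* if each orientation of $\mathfrak F$ satisfies $K\to I$ or $K\to J$.

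**Proposition A.1.** *For positive integers $t$ and $u$:*

1. *$M_t\le\lceil t/u\rceil^mM_u$.*
2. *$M_t\ge\max_id_i\ge D^{1/N}$.*
3. *Every $t$-thin set has a one-sided subset containing at least a fraction $2^{-m}$ of its points.*

*Proof.* Fix a $t$-thin set and covering lines for each slice. For each point and each orientation, choose one covering line through the point.

For (1), split the covering lines of each slice into $\lceil t/u\rceil$ numbered groups of size at most $u$. Label each point by the $m$ group numbers of its chosen lines. The points with any given label form a $u$-thin set.

For (3), label each point instead by which of its chosen lines are rows, and keep the most frequent label.

For (2), fix all coordinates except the $i$th. The resulting $d_i$ positions meet each slice within a single line. □

### Proof of Lemma 3.1

*Proof.* For subspaces $W,F$, write $\dim(W\mid F)=\dim(W+F)-\dim F$. This quantity does not increase when $F$ grows.

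*One mode.* Let $(W_v)$ be finitely many subspaces of a space of dimension $p\ge1$. Give the indices $v$ random levels, and let $W_{>k}$ be the sum of the $W_v$ of level greater than $k$. We claim that for $t>0$,

$$\Pr\Big(\max_v\ell(v)\le L\ \text{ and }\ \sum_v\dim(W_v\mid W_{>\ell(v)})>4p(L+1+t)\Big)\le e^{-t}.\tag{6}$$

Reveal the levels in rounds $k=0,\dots,L$. In round $k$, visit the indices with $\ell(v)\ge k$ in a fixed order, and reveal the fair coin $\xi=\mathbf 1\{\ell(v)>k\}$. Before revealing it, set $z=\dim(W_v\mid W')/p\in[0,1]$. Here $W'$ is the sum of the subspaces whose coins have already come up 1 in this round.

In each round $\sum z\xi\le1$, because the dimension increments telescope. If $\ell(v)=k$, then $W'\subseteq W_{>k}$ gives $\dim(W_v\mid W_{>k})\le pz$ at the visit to $v$ in round $k$.

For $z\in[0,1]$ we have $(1+e^{-z})/2\le1-z/4\le e^{-z/4}$. Hence $\exp\sum(z/4-z\xi)$, accumulated over all visits, is a supermartingale. By Markov's inequality, with probability at least $1-e^{-t}$,

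$$\sum z\le4\Big(t+\sum z\xi\Big)\le4(t+L+1).$$

This proves (6).

*Several modes.* Fix a slice, with row modes $i_1<\dots<i_a$. For a prefix $\pi=(v_1,\dots,v_j)$, let $W_\pi$ be the span of the rows whose index begins with $\pi$. Let $F_\pi$ be the span of the rows whose first $j$ coordinates have higher level than $\pi$. Put $p_\pi=\dim(W_\pi\mid F_\pi)$. Then $p_\emptyset\le r$, and for a complete row index $p_\pi$ is the indicator that the row is fresh.

For $j<a$, condition on the levels of modes $i_1,\dots,i_j$. These determine $F_\pi$. Moreover, $F_{(\pi,v)}$ contains $F_\pi$ and every $W_{(\pi,v')}$ with $\ell_{i_{j+1}}(v')>\ell_{i_{j+1}}(v)$. Apply (6) to the images of the $W_{(\pi,v)}$ in $(W_\pi+F_\pi)/F_\pi$. Outside an event of probability $e^{-t}$, if all levels are at most $L$ then

$$\sum_vp_{(\pi,v)}\le\Lambda p_\pi,\qquad\Lambda=4(L+1+t).$$

When $p_\pi=0$ this inequality is automatic.

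Over all orientations, slices, and row or column prefixes, there are at most $2mND$ such events. Take $t=\log(4mND^2)$, so that their total probability is at most $1/(2D)$. Some level exceeds $L$ with probability at most $2^{-L-1}\sum_id_i\le1/(2D)$. Outside these events, iteration shows that each slice has at most $2r\Lambda^{N-1}$ fresh lines, and $\Lambda\le C\log D$. □

### Proof of Lemma 3.2

*Proof.* Suppose neither line through $x$ in the selected slice is fresh. Then row $x_I$ is a combination of higher rows, with coefficients $\alpha$, and column $x_J$ is a combination of higher columns, with coefficients $\beta$. Thus $u^T=\alpha^TG$, $w=G\beta$, and

$$\mathcal T_x=\alpha^Tw=\alpha^TG\beta=\alpha^TGG^+G\beta=u^TG^+w.$$

So the guess is correct.

It follows that whenever a slice is selected at a correction, one of its unmarked fresh lines becomes marked. Each slice is therefore selected at no more than $b$ corrections, and it has at most $2b$ marked lines.

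Let $e$ be the total number of corrections. They occur at distinct positions. Call a slice *heavy* if its final counter is at least $2mb$. The counters sum to at most $me$, so there are at most $e/(2b)$ heavy slices. These are selected at no more than $e/2$ corrections. Let $E'$ be the set of all other corrected positions, so that $|E'|\ge e/2$.

At a correction in $E'$, every open slice has counter below $2mb$, since the selected slice has the largest counter and is not heavy. That correction increases all these counters. Hence a given slice was open at no more than $2mb$ of the corrections in $E'$. Its other points in $E'$ lie on its marked lines. Therefore $E'$ is $(2mb+2b)$-thin, and $e\le2M_{2(m+1)b}$. □

By the two lemmas and Proposition A.1, on the event of Lemma 3.1 there are at most $Q$ layers and at most $P$ corrections. Here $P$ is an integer that does not depend on $\mathcal L$, and

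$$P\le CM_r(\log D)^{m(N-1)},\qquad Q\le C(\log D)^N\le CM_r.\tag{7}$$

### Proof of Lemma 3.3

*Proof.* *A finite collection of maps.* For $\mathcal L\in\mathbb L_r$, fix levels satisfying the conclusion of Lemma 3.1 and run Algorithm 1 on $\mathcal T=\widetilde{\mathcal L}$. Call the levels, together with the ordered list $E$ of corrected positions, the *transcript*.

The updates of marks and counters depend only on positions, not on values. The transcript therefore determines, for each $x\notin E$, whether its confirmed guess was the default $0$ or came from (3), and which slice was selected.

For each transcript define a complex tensor $\Psi(\theta,\tau)$, with $\theta\in\mathbb C^E$ and $\tau\in(0,\infty)^Q$. Put the values $\theta$ on $E$. Fill the other positions layer by layer as the transcript prescribes, but in the $q$th layer replace (3) by

$$u^T(G^*G+\tau_q\,\mathrm{Id})^{-1}G^*w.\tag{8}$$

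We claim that $\mathcal T$ lies in the closure of the image of its own map $\Psi$. Take $\theta=\mathcal T|_E$, and suppose that the first $q-1$ layers can be approximated arbitrarily well. On the true entries, (8) tends to (3) as $\tau_q\downarrow0$, so first fix $\tau_q$ small. For this $\tau_q$, expression (8) is continuous in $(u,G,w)$. A sufficiently good approximation of the earlier layers then gives the required accuracy in layer $q$. The claim follows by induction.

*Degrees.* Regard $\operatorname{Re}\theta$, $\operatorname{Im}\theta$ and $\tau$ as real variables. Suppose the entries of the earlier layers are polynomials divided by a common positive polynomial $R$, with all degrees at most $\Delta\ge1$. Write $u=u_0/R$, $G=G_0/R$, $w=w_0/R$ and $Y=G_0^*G_0+\tau_qR^2\,\mathrm{Id}$. Then (8) equals

$$\frac{u_0^T\operatorname{adj}(Y)\,G_0^*w_0}{R\det Y}.$$

Here $\det Y>0$, and both $\det Y$ and the numerator have degree at most $3D\Delta$. A layer has at most $D$ entries, so after passing to a common denominator all degrees are at most $5D^2\Delta$. Thus $\Psi$ is rational, with a positive common denominator and degrees at most $\Delta_*=(5D^2)^Q$.

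*Half-spaces.* Let $\mathbb P$ consist of all tensors obtained by adding an $s$-sparse real tensor to the real part of the inverse transform of some $\Psi(\theta,\tau)$. Its closure contains $\mathbb B_{r,s}$. The number of choices of a transcript and a support is at most

$$\Pi=(L+1)^{\sum_id_i}(D+1)^{P+s}.$$

Fix one choice and a real tensor $\mathcal Z$. The sign of $\langle\mathcal Z,\mathcal B\rangle$ is the sign of a real polynomial of degree at most $\Delta_*+1$ in $p=2P+Q+s$ variables. Suppose the half-spaces $\{\mathcal Z:\langle\mathcal Z,\mathcal B\rangle>0\}$, for $\mathcal B\in\mathbb P$, shatter $v\ge p$ points. By Fact B.1,

$$2^v\le\Pi\,\big(8e(\Delta_*+1)v/p\big)^p.$$

Since $\log(v/p)\le v/(ep)$, this gives $v\le C(\log\Pi+p\log\Delta_*)$. Now use (7), together with $\sum_id_i\le NM_r$ and $\log\Delta_*\le C(\log D)^{N+1}$. The VC dimension of these half-spaces is at most $CV$.

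Under standard Gaussian measure, the symmetric difference of two such half-spaces has measure equal to the angle between their normals divided by $\pi$. This angle is at least the distance between the unit normals. By Fact B.2, any set of normalized nonzero elements of $\mathbb P$ with pairwise distances greater than $\eta$ has size at most $(C/\eta)^{CV}$. The same bound holds in the closure. A maximal such subset of the unit elements of $\mathbb B_{r,s}$ is the required net. □

### Proof of Theorem 3.4

*Proof.* *Upper bound.* We use the standard Gaussian inequalities in [24]. Let $X$ be the $n\times D$ design matrix, and let $\mathbb U$ be the set of unit elements of $\mathbb B_{2r,2s}$, viewed as vectors. It contains all normalized nonzero differences of elements of $\mathbb B_{r,s}$. Since $M_{2r}\le2^mM_r$, Lemma 3.3 and Dudley's inequality bound the Gaussian width of $\mathbb U$ by $C\sqrt V$.

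Take an $\eta$-net of $\mathbb U$, for a small constant $\eta$. For a fixed unit vector $v$, the covariance of $Xv$ is at least $c_l^2\,\mathrm{Id}$. Hence $\|Xv\|\ge c_l\sqrt n/2$ with probability at least $1-e^{-cn}$. For $n\ge CV$ this holds simultaneously on the net, with a probability of the same form.

The differences between points of $\mathbb U$ and their nearest net points form a set of radius at most $\eta$ and width at most $C\sqrt V$. Since $\Sigma\preceq c_u^2\,\mathrm{Id}$, the Sudakov–Fernique and Chevet inequalities and Gaussian concentration bound $\|Xv\|$ on this set by $C(\eta\sqrt n+\sqrt V)$, with probability at least $1-e^{-n/2}$. Choosing $\eta$ small and then $n/V$ large yields

$$\inf_{v\in\mathbb U}\|Xv\|\ge c_l\sqrt n/4.\tag{9}$$

Given $\varepsilon$, the vector $X^T\varepsilon$ is Gaussian with covariance at most $c_u^2\|\varepsilon\|^2\,\mathrm{Id}$. Also $\|\varepsilon\|\le2\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. By comparison and concentration, outside a further event of probability $e^{-2V}$,

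$$\sup_{v\in\mathbb U}\langle\varepsilon,Xv\rangle\le C\sigma\sqrt{nV}.\tag{10}$$

The failure probabilities sum to at most $e^{-V}$.

Let $z$ be the vectorization of $\hat{\mathcal B}-\mathcal B^*$. By (2), $\|Xz\|^2\le2\langle\varepsilon,Xz\rangle+\sigma^2$. With (9) and (10), this gives

$$\frac{c_l^2n}{16}\|z\|^2\le C\sigma\sqrt{nV}\,\|z\|+\sigma^2,$$

and therefore $\|z\|^2\le C\sigma^2V/n$.

*Lower bound.* Let $\Omega$ be a largest $\lfloor r/2\rfloor$-thin set. Proposition A.1 gives $|\Omega|\ge3^{-m}M_r$. The set $\Omega\cup(-\Omega)$ is $r$-thin, and a matrix supported on $r$ lines has rank at most $r$. The real tensors with Fourier support in this symmetric set therefore form a subspace of $\mathbb L_r$, of real dimension $|\Omega\cup(-\Omega)|$. The tensors supported on $s$ fixed entries form another subspace of $\mathbb B_{r,s}$. So $\mathbb B_{r,s}$ contains a subspace of dimension $k\ge c(M_r+s)$.

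In this subspace, the ball of radius $16\delta$ contains at least $16^k$ points at mutual distance at least $\delta$. For each such point $\mathcal B$, the Kullback–Leibler divergence of the law of the data from its law at $0$ is

$$\frac{\mathbb E\sum_i\langle\mathcal B,\mathcal X_i\rangle^2}{2\sigma^2}\le\frac{128\,nc_u^2\delta^2}{\sigma^2}.$$

Choose $\delta$ so that the right side equals $k\log2$. By Fano's inequality, every rule for identifying the point has average error probability at least $1-(k+1)/(4k)\ge1/2$. Thus $\mathfrak R_n\ge\delta^2/4\ge c\sigma^2k/n$. □

### Proof of Theorem 3.5

*Proof.* Draw random levels, and declare failure if any exceeds $L$. Number the positions by distinct integers $\iota(x)$. The design consists of independent *blocks*, constructed as follows.

For each layer and each $j=0,\dots,\lceil\log_2D\rceil+1$, form a set $A$ by keeping each position of the layer independently with probability $2^{-j}$. Draw independent standard normal numbers $g_x$, and measure

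$$\sum_{x\in A}g_x\mathcal T_x\qquad\text{and}\qquad\sum_{x\in A}g_x\iota(x)\mathcal T_x,\qquad\mathcal T=\widetilde{\mathcal L^*}.$$

These are four real linear measurements of $\mathcal L^*$. A block therefore has at most $C(\log D)^{N+1}$ measurements.

To check the current guesses, take an unused block. Let $z_x$ be the true value minus the guess, for $x$ in the current layer. Given the levels, $z$ is independent of this block. For each of its sets $A$ in the layer we can compute

$$\mu_0=\sum_{x\in A}g_xz_x,\qquad\mu_1=\sum_{x\in A}g_x\iota(x)z_x.$$

Almost surely, $\mu_0=0$ exactly when $z$ vanishes on $A$. The set with $j=0$ thus decides whether all guesses are correct.

If $z$ has at least two nonzero entries on $A$, then almost surely $\mu_1\ne\iota(x)\mu_0$ for every $x$. If it has exactly one, then $\mu_1/\mu_0=\iota(x)$ identifies its position, and $z_x=\mu_0/g_x$ gives its value. So we can recognize the latter case and return a correction.

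Suppose $z$ has $k\ge1$ nonzero entries. For some $j$ we have $k2^{-j}\in(1/4,1/2]$. The corresponding set contains exactly one of them with probability at least $k2^{-j}(1-k2^{-j})\ge1/6$. Each block therefore answers the current call with conditional probability at least $1/6$. If it does not, we take the next block.

On the event of Lemma 3.1 there are at most $P+Q$ calls. By Chernoff's bound, $C(P+Q+\log D)$ blocks suffice with probability at least $1-1/D$. By (7), these contain at most $CM_r(\log D)^\gamma$ measurements. Each round of guesses requires at most $D$ pseudoinverses of matrices with at most $D$ entries, so the total work is polynomial. □

### Proof of Theorem 3.6

We use the standard construction by types [2, 4].

**Proposition A.2.** *Let $h\in\Gamma_N$ and $\eta>0$. For all large $d$ there is a finite set $\mathbb W$ of $N$-tuples whose coordinate projections satisfy*

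$$\big|\log_d|\mathbb W_A|-h(A)\big|\le\eta\qquad\text{for all }A\subseteq[N].$$

*Moreover, for $A\subseteq B$, all fibers of the projection $\mathbb W_B\to\mathbb W_A$ have the same size.*

*Proof.* Choose $Z$ with rational probabilities and $|H(Z_A)-h(A)|\le\eta/2$ for all $A$, using natural logarithms. Choose a multiple $k=\log d+O(1)$ of the common denominator. Let $\mathbb W$ consist of all sequences of length $k$ whose empirical distribution is the law of $Z$, each viewed as an $N$-tuple of sequences.

Then $\mathbb W_A$ is the analogous set for $Z_A$, and $\log|\mathbb W_A|=kH(Z_A)+O(\log k)$. Permutations of the $k$ terms act transitively on each $\mathbb W_A$ and commute with the projections. Hence the fibers have equal sizes. □

*Proof of the theorem.* Write $\kappa=\kappa_\rho(\mathfrak F)$. By Proposition A.1 there is a one-sided set, with $t=r$, of size at least $2^{-m}M_r$. Let $Z$ be uniform on it. The function $A\mapsto H(Z_A)/\log d$ lies in $\Gamma_N$ by Fact B.3. It satisfies (5) with $\log_dr$ in place of $\rho$, and its value at $[N]$ is at least $\log_dM_r-o(1)$. Every limit point is feasible for (5), so $\limsup\log_dM_r\le\kappa$.

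Conversely, let $h$ attain $\kappa$, and apply Proposition A.2 to $(1-\eta)h$ with tolerance $\eta\in(0,1)$. Each coordinate takes at most $d$ values, so $\mathbb W$ can be identified with a set of positions.

If $h(I\mid K)\le\rho$, each slice of that orientation meets $\mathbb W$ in at most $|\mathbb W_{I\cup K}|/|\mathbb W_K|\le d^{\rho+2\eta}$ rows. Otherwise the same bound holds for columns. Hence $\mathbb W$ is $\lceil d^{\rho+2\eta}\rceil$-thin, and Proposition A.1 gives

$$M_r\ge d^{-2m\eta-o(1)}|\mathbb W|\ge d^{(1-\eta)\kappa-(2m+1)\eta-o(1)}.$$

Let $\eta\downarrow0$. The statement about $\mathfrak R_n$ follows from Theorem 3.4. □

### Proof of Corollary 4.1

*Proof.* One edge gives $d^{N-2}$ slices, so $M_r\le rd^{N-1}$.

Suppose the graph is bipartite, with one class $A$. Take the positions for which $\sum_{i\in A}x_i$ is congruent modulo $d$ to one of $0,\dots,r-1$. Each edge has exactly one end in $A$, so this set is $r$-thin. It has $rd^{N-1}$ points.

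Suppose the graph is not bipartite, and consider a one-sided set with $t=r$. Direct each edge towards an end $i$ for which $K\to\{i\}$. Some vertex $j$ has both an incoming and an outgoing edge, since otherwise the sources and sinks would give a bipartition. Let the outgoing edge lead to $i$.

Choose the coordinates outside $\{i,j\}$ in $d^{N-2}$ ways. The outgoing edge leaves at most $r$ choices for $x_i$. The incoming edge then leaves at most $r$ choices for $x_j$. Proposition A.1 gives $M_r\le2^mr^2d^{N-2}$.

For the matching lower bound, take $q=\lfloor d/r\rfloor$ disjoint intervals of length $r$ in each mode. A greedy choice gives at least $q^{N-2}/\binom N2$ words in $[q]^N$ at mutual Hamming distance at least three. Each word specifies a box with $r^N$ points, and no slice meets two boxes. Their union is $r$-thin and has at least $cr^2d^{N-2}$ points. □

### Proof of Corollary 4.2

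*Proof.* The union of $\lfloor d/r\rfloor$ disjoint diagonal cubes of side $r$ is $r$-thin. This gives the lower bound.

In a one-sided set with $t=r$, call mode $k$ *ordinary* if $\{k\}\to\{k-1\}$. If $k$ is not ordinary, then $x_k$ leaves at most $r$ joint choices for the coordinates outside $\{k-1,k\}$.

Suppose all modes, except possibly $k$, are ordinary. Choosing $x_{k-1},x_{k-2},\dots,x_{k-N}$ in turn shows that the set has at most $dr^{N-1}$ points.

Otherwise two distinct modes $j,k$ are not ordinary. Since $N\ge3$, we may name them so that $j\ne k-1$. Choose $x_k$. There are at most $r$ choices for all remaining coordinates except $x_{k-1}$, and these include $x_j$. Since $k-1\notin\{j-1,j\}$, there are then at most $r$ choices for $x_{k-1}$. The set has at most $dr^2\le dr^{N-1}$ points. Proposition A.1 completes the proof. □

### Proof of Corollary 4.3

A *dependency* on a set of $p$ modes is a pair of disjoint subsets, written $K\Rightarrow I$, with $I\ne\emptyset$. For a nonempty list $\Phi$ of dependencies, let $g(\Phi)$ be the maximum of $h([p])$ over $h\in\Gamma_p$ such that $h(\{i\})\le1$ for all $i$ and $h(I\mid K)=0$ for every dependency.

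**Proposition A.3.** *Add $p$ further modes. For each dependency $K\Rightarrow I$ in $\Phi$, take the orientation $(I,J,K)$ with $J=[2p]\setminus(I\cup K)$. The resulting family has $\kappa_0=p+g(\Phi)$.*

*Proof.* Let $h$ satisfy (5) with $\rho=0$. If $h(J\mid K)=0$ for some orientation, submodularity gives $h([2p])\le h(I\cup K)\le p$. Otherwise all dependencies hold, and $h([2p])\le g(\Phi)+p$.

If $h_0$ attains $g(\Phi)$, then $h(A)=h_0(A\cap[p])+|A\setminus[p]|$ attains this bound. It lies in $\Gamma_{2p}$ by Fact B.3. □

*Proof of the corollary.* Let $h$ be feasible for the pentagon family with $\rho=0$. If some $h(J\mid K)=0$, then $h([6])\le3$. Otherwise each of the first five modes is determined by its two neighbors. Put $a=h([5])$. Abbreviating sets by strings, we have

$$a=h(134)\le1+h(34).$$

By submodularity we also have

$$a+h(34)=h(2345)+h(34)\le h(234)+h(345)=h(24)+h(35)\le4.$$

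Adding the two inequalities gives $a\le5/2$, so $h([6])\le7/2$.

For equality, place independent variables of entropy $1/2$ on the edges of the pentagon. Give each vertex the pair on its two edges, and give mode 6 an independent variable of entropy 1.

Next let $a\ge b\ge1$ be integers. Take modes $Y_1,\dots,Y_a$ and one mode $U_A$ for each $b$-subset $A\subseteq[a]$. Impose $U_A\Rightarrow Y_A$ for each $A$, and let $Y_{[a]}$ determine all other modes.

Then $h(Y_A)\le1$ for each $A$, so Han's inequality [4] gives $g(\Phi)\le a/b$. Equality holds for independent $Y_i$ of entropy $1/b$, with $U_A=Y_A$. Now apply Proposition A.3. □

### Proof of Theorem 4.4

*Proof.* If $f(\emptyset)\ne0$ or $f$ is not monotone, then $f\notin\Gamma_k$. If $f=0$, then $f\in\Gamma_k$. In these cases output a cyclic family, which has $\kappa_0=1$, with $a_f=2$ and $a_f=1$ respectively.

Otherwise put $t=f([k])\ge1$, and introduce disjoint blocks of modes:

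- a block $Y_i$ of $f(\{i\})$ modes for each $i\in[k]$;
- a block $U_A$ of $f(A)$ modes for each $A\subseteq[k]$;
- a block $W_A$ of $t-f(A)$ modes for each $A\subseteq[k]$.

Write $Y_A=\bigcup_{i\in A}Y_i$, and let $p$ be the total number of modes. For every $A\subseteq[k]$, put into $\Phi$ the dependencies

$$U_A\Rightarrow Y_A,\qquad Y_A\cup W_A\Rightarrow\text{all remaining modes},$$

omitting those with an empty right side. Every feasible $h$ satisfies

$$h(Y_A)\le f(A),\qquad h([p])\le h(Y_A)+t-f(A).$$

Thus $g(\Phi)\le t$. If $h([p])=t$, then $h(Y_A)=f(A)$ for all $A$. Grouping random variables preserves entropy functions and their limits, so in this case $f\in\Gamma_k$.

Conversely, suppose $f\in\Gamma_k$. Take $\mathbb W$ from Proposition A.2 for $f$, whose proof applies to any number of coordinates, with tolerance $\eta$ and $d$ large. Let $Z$ be uniform on $\mathbb W$. Number the elements of each $\mathbb W_A$, and of each fiber of $\mathbb W\to\mathbb W_A$, consecutively from zero. Assign one base-$d$ digit to each mode as follows:

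- $Y_i$ holds the lowest $f(\{i\})$ digits of the number of $Z_i$;
- $U_A$ holds the lowest $f(A)$ digits of the number of $Z_A$;
- $W_A$ holds the lowest $t-f(A)$ digits of the number of $Z$ within its fiber over $Z_A$.

In each block the discarded higher part takes at most $\lceil d^{2\eta}\rceil\le d^{3\eta}$ values. The block $U_A$ and its discarded part determine $Z_A$, and hence $Y_A$. The blocks $Y_A,W_A$ and at most $k+1$ discarded parts determine $Z$, and hence all modes.

Divide the entropy function of the $p$ digits by $\log d$. The result lies in $\Gamma_p$ and is at most 1 on each mode. It violates each dependency by at most $3(k+1)\eta$, and its total entropy is at least $t-\eta-3(k+1)\eta$. A limit point as $\eta\downarrow0$ shows that $g(\Phi)=t$.

Finally, let $\mathfrak F_f$ be the family of Proposition A.3 and put $a_f=p+t$. An algorithm deciding whether $\kappa_0(\mathfrak F_f)=a_f$ would decide whether $f\in\Gamma_k$, contrary to Fact B.4. □

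## Appendix B: Background results

**Fact B.1** (Warren [26], in the form given in [6]). *If $v\ge p$, then $v$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(8e\Delta v/p)^p$ sign vectors in $\{-1,0,1\}^v$.*

**Fact B.2** (Haussler [8]). *Consider a class of measurable sets of VC dimension $v$, any probability measure, and $0<\eta\le1$. A subfamily whose pairwise symmetric differences have measure greater than $\eta$ has at most $e(v+1)(2e/\eta)^v$ members.*

**Fact B.3** (Zhang and Yeung [29]). *The set $\Gamma_N$ is a convex cone.*

**Fact B.4** (Yashfe [27]). *No algorithm decides, given $k$ and an integer-valued function $f$ on the subsets of $[k]$, whether $f\in\Gamma_k$.*

Fact B.4 is taken from a preprint. It is used only for the last sentence of Theorem 4.4.
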